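# Uniformly valid and rate-optimal pivotal inference in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relevant hypothesis $\|\beta\|^2\le\Delta$ for the slope of a functional linear regression with time series data. Dette and Tang (2022) state a pivotal limit for a self-normalized statistic, provided that a certain asymptotic variance is positive. We show that this variance is always zero, and we prove their limit under corrected conditions. Our main results concern a new statistic with the same pivot. The resulting test keeps its asymptotic level uniformly over the whole null hypothesis, for every $\Delta\ge0$. This requires no smoothness of the slope and no condition on the decay or spacing of eigenvalues, and the regularization parameter may depend on the data. For polynomially decaying eigenvalues we determine the minimax separation rate as a function of the sample size and of $\Delta$. The test attains this rate and, for Gaussian errors, adapts to unknown smoothness at the optimal price.

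## 1 Introduction

Consider $n$ consecutive observations from the model

$$Y_i=\int_0^1X_i(s)\beta(s)\,ds+\varepsilon_i,\qquad i\in\mathbb Z,\tag{1.1}$$

where $\{(X_i,\varepsilon_i)\}$ is stationary and centred. The size of the effect of the predictor is measured by $d_0=\int_0^1\beta^2(s)\,ds$. Whether it exceeds a tolerance $\Delta\ge0$ is expressed by the relevant hypotheses

$$H_0:d_0\le\Delta\qquad\text{versus}\qquad H_1:d_0>\Delta.\tag{1.2}$$

For $\Delta=0$ and independent data, minimax and adaptive tests are due to Hilgert et al. (2013) and Shang and Cheng (2015). For $\Delta>0$ and dependent data, the variance of an estimator of $d_0$ involves both a long-run covariance and an unbounded inverse. This makes self-normalization attractive (Shao, 2010; Dette et al., 2020).

Two papers apply self-normalization to (1.2). Dette and Tang (2022), abbreviated DT and quoted from the arXiv version, use a reproducing kernel Hilbert space (RKHS) estimator. They assume a fixed smooth slope, a simultaneous diagonalization of covariance and penalty, and $\sigma_d^2>0$ for a variance $\sigma_d^2$ recalled below. Kutta et al. (2022) use a spectral cut-off. For covariance eigenvalues of order $j^{-\gamma}$, they need an eigengap condition and a source condition of order $r>1+1/\gamma$ (Remark 3.2 of their arXiv version). Both approaches linearize the squared norm at a fixed slope. Neither controls the level on the whole of $H_0$ or addresses optimality.

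In Section 2.1 we show that $\sigma_d^2=0$ under the assumptions of DT, so that no model satisfies the hypotheses of their main result, Theorem 2.4. We then prove its conclusion under conditions that can be met. Sections 2.2 and 2.3 introduce a statistic whose regularization bias always has the same sign. It gives a test that is valid uniformly on $H_0$, and it stays pivotal where the linearization fails, for example at $\beta=0$. In Section 3 we show that the minimax separation rate for (1.2) is

$$n^{-4r\gamma/(4r\gamma+2\gamma+1)}+n^{-1/2}\Delta^{(2r-1)/(4r)}\mathbb 1\{r>1/2\},\tag{1.3}$$

and that the new test attains it. If $\gamma\ge2$ and the predictors are $L^4$-approximable, this holds for every $r>0$. The proofs are in the supplementary material.

Several ingredients come from earlier work. Donoho (1988) showed that one-sided inference can be possible without smoothness. Omitting diagonal terms of a quadratic statistic is classical (Bickel and Ritov, 1988), and inference from a few group estimates follows Ibragimov and Müller (2010). We use iterated Tikhonov regularization (Engl et al., 1996), effective-dimension bounds in the style of Caponnetto and De Vito (2007), and a selection rule modelled on Laurent and Massart (2000).

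For fixed $\Delta>0$, (1.3) is the known estimation rate for quadratic functionals in other inverse problems (Butucea and Meziani, 2011; Kroll, 2019; Breunig and Chen, 2022). Kania et al. (2025) study how separation rates depend on the tolerance in direct problems. To our knowledge, the uniform validity, the pivotal limit outside the linear regime, and the dependence of (1.3) on $\Delta$ are new for model (1.1).

## 2 Scalar-on-function linear regression

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1])$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the usual order. For a random element $Z$, put $|Z|_u=(\mathrm E\|Z\|^u)^{1/u}$. The operator $C=\mathrm E(X_0\otimes X_0)$ has eigenvalues $\kappa_1\ge\kappa_2\ge\dots$ and eigenfunctions $\psi_j$, and $\beta_j=\langle\beta,\psi_j\rangle$. The law of $\{(X_i,\varepsilon_i)\}$ is fixed, and constants in $\lesssim$ and $\asymp$ may depend on it.

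**Assumption 1 (Dependence).** The variables $X_i=g_1(\xi_i,\xi_{i-1},\dots)$ and $\varepsilon_i=g_2(\eta_i,\eta_{i-1},\dots)$ are centred, where $\{\xi_i\}$ and $\{\eta_i\}$ are independent i.i.d. sequences. Let $X_t'$ and $\varepsilon_t'$, $t\ge1$, result from replacing the innovations with index at most $0$ by one independent copy of these innovations.

(a) $|\varepsilon_0|_2<\infty$ and $\sum_t|\varepsilon_t-\varepsilon_t'|_2<\infty$.

(b) For some $u\in(2,4]$, the numbers $\theta_t=|X_t-X_t'|_u$ are summable. Moreover $|X_0|_4<\infty$, and if $u<4$, all moments of $\|X_0\|$ are finite.

Put $\vartheta=1/2$ if $u=4$, and otherwise fix any $\vartheta\in(0,1-2/u)$. Let $c_\varepsilon$ be the autocovariance function of the errors. By Lemma B.2, $F=\sum_h|c_\varepsilon(h)|$ is finite. The long-run covariance operator of $\varepsilon_iX_i$ is

$$\Lambda=\sum_{h\in\mathbb Z}c_\varepsilon(h)\,\mathrm E(X_0\otimes X_h),$$

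and $\Lambda\preceq FC$ by the Cauchy–Schwarz inequality.

**Assumption 2 (Regularity).**

(a) $C$ is injective, and $\mathrm E\langle X_0,f\rangle^4\le c_0\langle Cf,f\rangle^2$ for all $f$.

(b) $\Lambda\succeq c_1C$ for some $c_1>0$.

**Remark 2.1.** Assumptions 1 and 2(a) follow from A1, A3.1, A3.2 and A5 of DT. Assumption 2(b) replaces the condition $\sigma_d^2>0$ and does not involve the slope. It holds whenever the spectral density of the errors is bounded away from zero.

### 2.1 The RKHS statistic

Let $\mathcal H$ be the Sobolev space of order $m$, and put

$$J(f,g)=\langle f^{(m)},g^{(m)}\rangle,\qquad \langle f,g\rangle_K=\langle Cf,g\rangle+\lambda J(f,g).$$

Assumption A2 of DT postulates a basis $\{\varphi_j\}$ of the Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle_K)$ with

$$\langle C\varphi_i,\varphi_j\rangle=\mathbb 1\{i=j\},\quad J(\varphi_i,\varphi_j)=\rho_j\mathbb 1\{i=j\},\quad\|\varphi_j\|_\infty\lesssim j^a,\quad\rho_j\asymp j^{2D},$$

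where $a\ge0$ and $D>a+1/2$. Their Assumption A3.3 requires $\sum_j\rho_j^2\langle C\beta,\varphi_j\rangle^2<\infty$.

Let $\tilde\beta_\nu$ minimize $\lfloor n\nu\rfloor^{-1}\sum_{i\le n\nu}(Y_i-\langle X_i,f\rangle)^2+\lambda J(f,f)$ over $f\in\mathcal H$. For a probability measure $\omega$ on $[\nu_0,1]$, where $\nu_0>0$, Theorem 2.4 of DT asserts that

$$\frac{\|\tilde\beta_1\|^2-d_0}{\{\int\nu^4(\|\tilde\beta_\nu\|^2-\|\tilde\beta_1\|^2)^2\,\omega(d\nu)\}^{1/2}}\ \xrightarrow{d}\ \mathbb W=\frac{\mathbb B(1)}{\{\int|\nu\mathbb B(\nu)-\nu^2\mathbb B(1)|^2\,\omega(d\nu)\}^{1/2}},\tag{2.1}$$

with $\mathbb B$ a standard Brownian motion. The theorem assumes positivity of

$$\sigma_d^2=\lim_{\lambda\downarrow0}\lambda^{(2a+1)/D}\langle\Lambda\tau_\lambda\beta,\tau_\lambda\beta\rangle,\qquad\text{where }\ \tau_\lambda f=\sum_j\frac{\langle f,\varphi_j\rangle}{1+\lambda\rho_j}\varphi_j.$$

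The next result is proved in Section A.1.

**Theorem 2.1.** *Let Assumptions 1, 2(a) and A2 hold.*

*(a) $\sigma_d^2=0$ for every $\beta$.*

*(b) Suppose also that Assumption 2(b) holds, that $\beta\in\mathcal H\setminus\{0\}$ satisfies A3.3, and that $\omega$ has finite support different from $\{1\}$. If $n\lambda^{(2a+1)/D}\to\infty$ and $n\lambda^2\to0$, then (2.1) holds.*

The two rate conditions are compatible because $D>a+1/2$. The first is also imposed by DT, while the second strengthens their bias condition. Part (b) still concerns a single smooth, nonzero slope, and we now remove this restriction.

### 2.2 Cross products of iterated ridge estimators

Fix integers $Q\ge2$ and $p\ge1$. Divide the sample into consecutive blocks $I_1,\dots,I_{2Q+2}$ of length $k=\lfloor n/(2Q+2)\rfloor$. On block $b$, start from $f_0=0$ and iterate

$$f_j=\arg\min_{f\in L^2}\Big\{\frac1k\sum_{i\in I_b}(Y_i-\langle X_i,f\rangle)^2+\lambda\|f-f_{j-1}\|^2\Big\}.$$

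Put $\hat\beta_b(\lambda)=f_{2p}$ and $\hat C_b=k^{-1}\sum_{i\in I_b}X_i\otimes X_i$. The relevant scales are

$$N=N(\lambda)=\sum_j\frac{\kappa_j}{\kappa_j+\lambda},\quad s_\lambda=\frac{\sqrt N}{k\lambda},\quad l_\lambda^2=\frac1k\sum_j\frac{\kappa_j^3\beta_j^2}{(\kappa_j+\lambda)^4},\quad e_\lambda^2=(\lambda N)^\vartheta\frac N{k\lambda}.$$

Here $l_\lambda$ and $s_\lambda$ are the sizes of the linear and the bilinear noise in a cross product of two estimators, and $e_\lambda$ measures the error in $\hat C_b$. We write $\hat N,\hat s_\lambda,\hat e_\lambda$ for the versions computed from the eigenvalues of $\hat C_1$.

The first two blocks may be used to choose a parameter $\hat\lambda$. The other blocks give

$$T_q=\langle\hat\beta_{2q+1}(\hat\lambda),\hat\beta_{2q+2}(\hat\lambda)\rangle+\varsigma\,\hat s_{\hat\lambda}\,\zeta_q,\qquad q=1,\dots,Q,$$

where $\varsigma\ge0$ is a constant and the $\zeta_q$ are i.i.d. standard normal and independent of the data.

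**Assumption 3 (Tuning).**

(a) $\hat\lambda$ depends only on the observations in $I_1\cup I_2$. With probability tending to one, uniformly in $\beta$, it lies in a deterministic finite set $\mathcal L_n\subset(0,\infty)$ with

$$\chi_n=\sum_{\lambda\in\mathcal L_n}\{(\lambda N(\lambda))^\vartheta+e_\lambda^2\}\to0.$$

(b) Either $\varsigma>0$, or $N(\lambda)\lesssim\sum_j\lambda^2\kappa_j^2/(\kappa_j+\lambda)^4$ as $\lambda\downarrow0$.

**Remark 2.2.** Assumption 3 does not restrict the model. By dominated convergence, $\lambda N(\lambda)\to0$ as $\lambda\downarrow0$. Hence $\hat\lambda=n^{-1/2}$ with $\varsigma>0$ is admissible for every $C$, and it gives $s_{\hat\lambda}\to0$. If $\kappa_j\asymp j^{-\gamma}$, one may take $\varsigma=0$, so that no randomization is needed. Artificial noise was used against degeneracy by Rinaldo et al. (2019).

### 2.3 Self-normalization

Let $\omega$ be a probability measure on $\{1/Q,2/Q,\dots,1\}$ that is not concentrated at $1$. Define

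$$\hat{\mathbb T}_n(q/Q)=\frac1q\sum_{j\le q}T_j,\qquad\hat{\mathbb T}_n=\hat{\mathbb T}_n(1),\qquad\hat{\mathbb V}_n=\Big[\int\nu^4\{\hat{\mathbb T}_n(\nu)-\hat{\mathbb T}_n\}^2\,\omega(d\nu)\Big]^{1/2}.$$

For $\alpha\in(0,1/2)$, let $\mathcal Q_{1-\alpha}>0$ be the $(1-\alpha)$-quantile of $\mathbb W$ in (2.1). We reject $H_0$ if

$$\hat{\mathbb T}_n>\mathcal Q_{1-\alpha}\hat{\mathbb V}_n+\Delta.\tag{2.2}$$

Let $\mathcal G_n$ be the $\sigma$-field generated by all predictors and by the errors in $I_1\cup I_2$. The key approximation is proved in Section A.2.

**Theorem 2.2 (Uniform normal approximation).** *Let Assumptions 1–3 hold, and let the slope vary with $n$ in a bounded subset of $L^2$. There are deterministic numbers $\sigma_\lambda\asymp s_\lambda+l_\lambda$ and $\mathcal G_n$-measurable variables $\mu_q\le d_0$ such that, given $\mathcal G_n$, the law of $\{(T_q-\mu_q)/\sigma_{\hat\lambda}\}_{q=1}^Q$ converges weakly in probability to the standard normal law on $\mathbb R^Q$.*

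Our main result follows from this approximation and the inequality $\mu_q\le d_0$. It is proved, together with Theorem 2.4, in Section A.3.

**Theorem 2.3 (Validity on the whole null hypothesis).** *Under Assumptions 1–3, for every $R<\infty$,*

$$\lim_{n\to\infty}\ \sup_{\|\beta\|\le R}\mathrm P_\beta\{\hat{\mathbb T}_n-\mathcal Q_{1-\alpha}\hat{\mathbb V}_n>d_0\}=\alpha.$$

*In particular, for every bounded sequence of thresholds $\Delta_n\ge0$,*

$$\limsup_{n\to\infty}\ \sup_{\|\beta\|^2\le\Delta_n}\mathrm P_\beta\{\text{(2.2) rejects}\}\le\alpha.$$

*If also $\max_{\lambda\in\mathcal L_n}s_\lambda\to0$, then for all fixed $\beta\in L^2$ and $\Delta\ge0$, the rejection probability tends to $0$ if $d_0<\Delta$ and to $1$ if $d_0>\Delta$.*

When the bias is negligible, the statistic is asymptotically pivotal. Put $W=\lambda(C+\lambda)^{-1}$.

**Theorem 2.4 (Pivotal limit).** *Let Assumptions 1–3 hold with a deterministic $\hat\lambda=\lambda$. Along every bounded sequence of slopes with*

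$$\|W^p\beta\|^2+e_\lambda^2\|W^{1/2}\beta\|^2=o(s_\lambda+l_\lambda),\tag{2.3}$$

*we have $(\hat{\mathbb T}_n-d_0)/\hat{\mathbb V}_n\xrightarrow{d}\mathbb W$ and $\hat{\mathbb V}_n=O_p(s_\lambda+l_\lambda)$.*

**Remark 2.3.** The ratio $l_\lambda/s_\lambda$ is unrestricted, and $\beta=0$ is covered. Informative two-sided inference needs some condition on the bias. Indeed, for fixed $n$ and i.i.d. Gaussian errors, the slopes $0$ and $\psi_j$ become indistinguishable as $j\to\infty$.

## 3 Separation rates

In this section $\kappa_j\asymp j^{-\gamma}$ with $\gamma>1$, and $\varsigma\ge0$ is arbitrary. Eigenvalues may be repeated. Fix $L>0$ and define

$$\mathcal S(r)=\Big\{\beta:\sum_j\kappa_j^{-2r}\beta_j^2\le L^2\Big\},\qquad r_0=\frac{\{1-2\vartheta(\gamma-1)\}_+}{4\gamma}.$$

We always have $r_0<1/(4\gamma)$, and $r_0=0$ if $u=4$ and $\gamma\ge2$. Given numbers $\pi_n\ge1$ and bounded thresholds $\Delta_n\ge0$, put

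$$\lambda_n(r)=\Big(\frac{\pi_n}n\Big)^{2\gamma/(4r\gamma+2\gamma+1)},\qquad\varrho_n(r,\Delta)=\lambda_n(r)^{2r}+\frac{\Delta^{(2r-1)/(4r)}}{\sqrt n}\,\mathbb 1\{r>1/2\},$$

$$\mathcal A_n(r,K)=\{\beta\in\mathcal S(r):d_0\ge\Delta_n+K\varrho_n(r,\Delta_n)\}.$$

For $\pi_n=1$, the rate $\varrho_n$ is (1.3).

For unknown $r$ and $\gamma$, let $\hat{\mathcal L}_n$ be the set of all $\lambda=2^{-j}$ with $1/n\le\lambda\le\exp(-\sqrt{\log n})$ and $\hat e_\lambda^2\le1/\log n$. Choose

$$\hat\lambda\in\arg\max_{\lambda\in\hat{\mathcal L}_n}\{\langle\hat\beta_1(\lambda),\hat\beta_2(\lambda)\rangle-\pi_n\hat s_\lambda\},\tag{3.1}$$

and put $\hat\lambda=1$ if the set is empty. The next two theorems are proved in Section A.4.

**Theorem 3.1 (Upper bounds).** *Let Assumptions 1 and 2 hold, and let $r_0<r_1\le r_2\le p$. Consider any of the following tunings.*

1. *$r_1=r_2$, $\pi_n=1$ and $\hat\lambda=\lambda_n(r_1)$.*
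2. *$\hat\lambda$ is given by (3.1), with $\pi_n/\sqrt{\log n}\to\infty$ and $\pi_n\le\log n$.*
3. *The error process is Gaussian, and $\hat\lambda$ is given by (3.1) with $\pi_n=c\sqrt{\log\log n}$, where $c$ exceeds a constant depending only on $F$ and $p$.*

*Then Assumption 3 holds, so the test (2.2) has uniform asymptotic level $\alpha$. Moreover, for every $K_n\to\infty$,*

$$\inf_{r\in[r_1,r_2]}\ \inf_{\beta\in\mathcal A_n(r,K_n)}\mathrm P_\beta\{\text{(2.2) rejects}\}\to1.$$

**Theorem 3.2 (Two-sided intervals).** *Let Assumptions 1 and 2 hold, $r_0<r\le p$ and $\pi_n=1$. Take $\hat\lambda=\lambda_n(r)/a_n$, where $a_n\to\infty$ and $a_n=n^{o(1)}$. Then $(\hat{\mathbb T}_n-d_0)/\hat{\mathbb V}_n\xrightarrow{d}\mathbb W$ uniformly on $\mathcal S(r)$. The interval $\hat{\mathbb T}_n\pm\mathcal Q_{1-\alpha/2}\hat{\mathbb V}_n$ has uniform asymptotic coverage $1-\alpha$ and length $O_p\{a_n^{3/2}\varrho_n(r,d_0)\}$.*

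Tunings 1 and 3 are rate-optimal, as the following result shows. It is proved in Section A.5.

**Theorem 3.3 (Lower bounds).** *Let the $X_i$ be i.i.d. Gaussian, and let the errors be i.i.d. standard normal and independent of them. Fix $0<r_1\le r_2$. Put $\pi_n=1$ if $r_1=r_2$, and $\pi_n=\sqrt{\log\log n}$ otherwise. Suppose that $0\le\Delta_n\le L^2\min(1,\kappa_1^{2r_2})/4$.*

*For every $\epsilon>0$ there is $K>0$ such that every sequence of tests with uniform asymptotic level $\alpha$ on $\{d_0\le\Delta_n\}$ satisfies*

$$\limsup_{n\to\infty}\ \inf_{r\in[r_1,r_2]}\ \inf_{\beta\in\mathcal A_n(r,K)}\mathrm P_\beta(\text{reject})\le\alpha+\epsilon.$$

**Remark 3.1.** For $r\le1/2+1/(4\gamma)$, the order of (1.3) does not depend on the bounded threshold. For larger $r$, it increases from the signal detection rate at $\Delta=0$ to $n^{-1/2}$ at fixed $\Delta>0$.

**Remark 3.2.** Uniformity refers to the slope, and optimality refers to rates and not to constants. Smoothness in this section is measured in the eigenbasis of $C$. As in DT, the errors are independent of the predictors, whereas Kutta et al. (2022) need only weak exogeneity. We do not treat functional responses or two-sample problems.

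# Supplementary material

Section A proves the theorems, using two lemmas from Section B. We write $\mathbf X$ for the sequence of predictors. Uniform statements are proved along arbitrary sequences of parameters.

## A Theoretical details of main results

### A.1 Proof of Theorem 2.1

Put $M=\lambda^{-(2a+1)/(2D)}$. The embedding of $(\mathcal H,\|\cdot\|_K)$ into $L^2$ has adjoint $\tau_\lambda$. Its squared Hilbert–Schmidt norm is $\sum_j\|\varphi_j\|^2/(1+\lambda\rho_j)\lesssim M$. Hence $v=\tau_\lambda\beta$ satisfies

$$\|v\|\lesssim M,\qquad\sigma^2:=\langle Cv,v\rangle=\sum_j\frac{\langle\beta,\varphi_j\rangle^2}{(1+\lambda\rho_j)^2}\lesssim M.$$

Therefore $M^{-2}\langle\Lambda v,v\rangle\le FM^{-2}\sigma^2\to0$, which proves (a).

For (b), we have $M^2/n\to0$. Also $\sigma\gtrsim1$, because some $\langle\beta,\varphi_j\rangle$ is nonzero. Fix $\nu$ and let $n'=\lfloor n\nu\rfloor$. Define

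$$\hat C=\frac1{n'}\sum_{i\le n'}X_i\otimes X_i,\quad E=\tau_\lambda(\hat C-C),\quad U=\frac1{n'}\sum_{i\le n'}\varepsilon_i\tau_\lambda X_i,\quad b=\sum_j\frac{\lambda\rho_j\langle C\beta,\varphi_j\rangle}{1+\lambda\rho_j}\varphi_j.$$

The normal equation reads $(I+E)(\tilde\beta_\nu-\beta)=U-b$. The operator $E$ is self-adjoint on $\mathcal H$, and its norm is $O_p(M/\sqrt n)=o_p(1)$ by Lemma B.1 with $\lambda=1$.

Given $\mathbf X$, the covariance operator of $U$ in $\mathcal H$ is at most $F(I+E)/n'$. By A3.3 and the Cauchy–Schwarz inequality, $\|b\|_K\lesssim\lambda$ and $|\langle\beta,b\rangle|\lesssim\lambda\sigma$. In particular,

$$\|\tilde\beta_\nu-\beta\|^2=O_p(M/n+M\lambda^2)=o_p(n^{-1/2}).$$

Replacing $X_t$ by $X_t'$ and applying Hölder's inequality, the trace of the lag-$t$ covariance of $X_i\langle X_i,v\rangle$ is bounded by

$$\|v\|\,\mathrm E\big\{\|X_0\|\,|\langle X_0,v\rangle|\,\|X_t-X_t'\|\,(\|X_t\|+\|X_t'\|)\big\}\lesssim M\sigma\theta_t.$$

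At lag $0$ the trace is $O(\sigma^2)$. Thus $\mathrm E\|Ev\|_K^2\lesssim M\,\mathrm E\|(\hat C-C)v\|^2\lesssim M^2\sigma/n=o(\sigma^2)$. Now

$$\langle\beta,\tilde\beta_\nu-\beta\rangle=\langle v,U\rangle_K-\langle\beta,b\rangle-\langle(I+E)^{-1}Ev,U-b\rangle_K.$$

Conditioning on $\mathbf X$ shows that the last two terms are $o_p(\sigma/\sqrt n)$. With $y_i=\langle X_i,v\rangle/\sigma$ we obtain

$$\|\tilde\beta_\nu\|^2-d_0=\frac{2\sigma}{n'}\sum_{i\le n'}y_i\varepsilon_i+o_p(\sigma/\sqrt n).\tag{A.1}$$

Since $|y_i|_4\lesssim1$, we have $\max_{i\le n}|y_i|=o_p(\sqrt n)$. For $t>h\ge0$, the same coupling and the bound $|y_i|\lesssim M\|X_i\|$ give

$$|\mathrm{cov}(y_0y_{-h},y_ty_{t-h})|\lesssim M^2(\theta_t+\theta_{t-h}).$$

So, for fixed $h$, averages of $y_iy_{i-h}$ over stretches of length proportional to $n$ have variance $O(M^2/n)=o(1)$.

Because $F<\infty$, it follows that for every step function $g$ the conditional variance of $n^{-1/2}\sum_ig(i/n)y_i\varepsilon_i$ equals $\sigma^{-2}\langle\Lambda v,v\rangle\int g^2+o_p(1)$. The factor $\sigma^{-2}\langle\Lambda v,v\rangle$ lies in $[c_1,F]$. By Lemma B.2(a) and (A.1), the finite-dimensional distributions of

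$$\frac{\sqrt n\,(\|\tilde\beta_\nu\|^2-d_0)}{2\langle\Lambda v,v\rangle^{1/2}}$$

converge to those of $\mathbb B(\nu)/\nu$. The continuous mapping theorem gives (2.1). ∎

### A.2 Proof of Theorem 2.2

When working with one pair of blocks, we label them $1$ and $2$. The function $\lambda N(\lambda)$ is positive and increasing, so Assumption 3 implies $\max\mathcal L_n\to0$. Since $C$ is injective, $N\to\infty$ uniformly on $\mathcal L_n$.

**Step 1: the sign of the bias.** Put $\hat W_b=\lambda(\hat C_b+\lambda)^{-1}$. Solving the iteration gives $\hat\beta_b=\bar\beta_b+U_b$, where

$$\bar\beta_b=(I-\hat W_b^{2p})\beta,\qquad U_b=\sum_{i\in I_b}\varepsilon_iw_i,\qquad w_i=\frac1{k\lambda}\sum_{j=1}^{2p}\hat W_b^jX_i.$$

With $\mu=\langle\bar\beta_1,\bar\beta_2\rangle$,

$$\langle\hat\beta_1,\hat\beta_2\rangle=\mu+\langle U_1,\bar\beta_2\rangle+\langle\bar\beta_1,U_2\rangle+\langle U_1,U_2\rangle.\tag{A.2}$$

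Let $H=\|\hat W_1^p\beta\|^2+\|\hat W_2^p\beta\|^2$. Then $d_0-\mu=H-\langle\hat W_1^{2p}\beta,\hat W_2^{2p}\beta\rangle$. As $0\preceq\hat W_b\preceq I$, we have for every design

$$H/2\le d_0-\mu\le3H/2.\tag{A.3}$$

We take $\mu_q$ to be the value of $\mu$ for blocks $2q+1$ and $2q+2$ at $\hat\lambda$.

**Step 2: the design.** Put $A=(C+\lambda)^{-1/2}$, $G=ACA=I-W$ and $Z_i=AX_i$. Define

$$E_b=A(\hat C_b-C)A,\qquad\Gamma_b=\frac1k\sum_{i,j\in I_b}c_\varepsilon(i-j)\,Z_i\otimes Z_j,\qquad\Gamma=\mathrm E\,\Gamma_b,$$

$$\delta_{b,\lambda}=\|E_b\|+|\mathrm{tr}\,E_b|+\|\Gamma_b-\Gamma\|+k^{-1}\max_{i\in I_b}\|Z_i\|^2.\tag{A.4}$$

Let $\bar\delta^2=\bar\delta_\lambda^2=\sqrt{\chi_n}\min\{1,N/(k\lambda)\}$. Let $\mathcal E_n$ be the event that $\delta_{b,\lambda}\le\bar\delta_\lambda$ for all $b$ and all $\lambda\in\mathcal L_n$. By Lemma B.1,

$$\mathrm P(\mathcal E_n^c)\lesssim\sum_{\lambda\in\mathcal L_n}e_\lambda^2/\bar\delta_\lambda^2\le\sqrt{\chi_n}\to0.$$

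All bounds below hold on $\mathcal E_n$, uniformly in $\lambda\in\mathcal L_n$. We will use repeatedly that

$$\bar\delta=o(1),\qquad\bar\delta^2/(k\lambda)=o(s_\lambda^2).\tag{A.5}$$

We have $\hat W_b=W^{1/2}(I+E_b)^{-1}W^{1/2}$ and $\hat W_b^j-W^j=\sum_{i=0}^{j-1}\hat W_b^i(\hat W_b-W)W^{j-1-i}$. Hence

$$\|(\hat W_b^j-W^j)\beta\|\lesssim\delta_{b,\lambda}\|W^{1/2}\beta\|,\qquad j\le2p.\tag{A.6}$$

Also $\hat N=\mathrm{tr}\{(G+E_1)(I+E_1)^{-1}\}=N\{1+o(1)\}$, since $G+E_1\succeq0$.

Write $w_i=k^{-1}A\Phi_bZ_i$, where

$$\Phi_b=\sum_{j=0}^{2p-1}(I+E_b)^{-1}\{W(I+E_b)^{-1}\}^j,\qquad\Phi=\sum_{j=0}^{2p-1}W^j.$$

Then $\|\Phi_b-\Phi\|\lesssim\bar\delta$ and $I\preceq\Phi\preceq2pI$. Define

$$\Omega_b=\sum_{i\in I_b}w_i\otimes w_i=k^{-1}A\Phi_b(G+E_b)\Phi_bA,\qquad\Sigma_b=\mathrm{cov}(U_b\mid\mathbf X)=k^{-1}A\Psi_bA,$$

with $\Psi_b=\Phi_b\Gamma_b\Phi_b$. Since $\|A\|^2\le1/\lambda$,

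$$\Sigma_b\preceq F\Omega_b,\quad\|\Omega_b\|\lesssim\frac1{k\lambda}=\frac{s_\lambda}{\sqrt N},\quad\mathrm{tr}\,\Omega_b\lesssim\frac N{k\lambda},\quad\bar w^2:=\max_i\|w_i\|^2\lesssim\frac{\bar\delta}{k\lambda}.\tag{A.7}$$

The implied constants in (A.7) depend only on $p$.

**Step 3: all pairs have asymptotically equal variance.** For every $f$,

$$|\langle(\Gamma-A\Lambda A)f,f\rangle|\le\sum_h\min(1,|h|/k)\,|c_\varepsilon(h)|\,\langle Gf,f\rangle.$$

By Assumption 2(b), $(c_1/2)G\preceq\Gamma\preceq FG$ for large $n$. As $\Phi$ commutes with $G$, the operator $\Psi=\Phi\Gamma\Phi$ also lies between two positive multiples of $G$. Moreover $\|\Psi_b-\Psi\|\lesssim\bar\delta$.

Put $\Sigma=k^{-1}A\Psi A$ and $x=k^{-1/2}A(I-W^{2p})\beta=k^{-1/2}A\Phi G\beta$, and define

$$\sigma_\lambda^2=2\langle\Psi x,x\rangle+\mathrm{tr}\,\Sigma^2+\varsigma^2s_\lambda^2.$$

Here $\langle\Psi x,x\rangle\asymp l_\lambda^2$ and $\mathrm{tr}\,\Sigma^2\asymp k^{-2}\sum_j\kappa_j^2/(\kappa_j+\lambda)^4\le s_\lambda^2$. Assumption 3(b) therefore gives $\sigma_\lambda\asymp s_\lambda+l_\lambda$.

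Let $x_b=k^{-1/2}A\bar\beta_b$. By (A.5), (A.6) and the boundedness of $\beta$,

$$\|x_b-x\|^2\lesssim\bar\delta^2/(k\lambda)=o(\sigma_\lambda^2).$$

Next apply the inequality $g^2\le\bar\delta^{-1/2}g^3+\bar\delta$, valid for $g\ge0$, to the eigenvalues of $G$. It yields

$$\bar\delta\|x\|^2\lesssim\bar\delta^{1/2}l_\lambda^2+\bar\delta^2/(k\lambda)=o(\sigma_\lambda^2).$$

In these two bounds the bilinear noise absorbs the contribution of the rough part of $\beta$, which is why no smoothness is needed.

Since $\langle\Sigma_1\bar\beta_2,\bar\beta_2\rangle=\langle\Psi_1x_2,x_2\rangle$, the two bounds give the first statement in

$$\langle\Sigma_1\bar\beta_2,\bar\beta_2\rangle=\langle\Psi x,x\rangle+o(\sigma_\lambda^2),\quad\langle\Omega_1\bar\beta_2,\bar\beta_2\rangle\lesssim\sigma_\lambda^2,\quad\max_{i\in I_1}\langle w_i,\bar\beta_2\rangle^2=o(\sigma_\lambda^2).\tag{A.8}$$

The second statement follows in the same way, with $G$ in place of $\Gamma$. The third follows from $\langle w_i,\bar\beta_2\rangle^2\lesssim\bar\delta\|x_2\|^2$. The same statements hold with the two blocks interchanged. Finally,

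$$|\mathrm{tr}(\Sigma_1\Sigma_2)-\mathrm{tr}\,\Sigma^2|\le\|\Sigma_1-\Sigma\|\,\mathrm{tr}\,\Sigma_2+\|\Sigma_2-\Sigma\|\,\mathrm{tr}\,\Sigma\lesssim\bar\delta s_\lambda^2.\tag{A.9}$$

**Step 4: decoupling the blocks.** For $i\in I_b$, define $\varepsilon_i^*$ by replacing all innovations $\eta_j$ that precede $I_b$ by fresh copies, with different copies for different blocks. The blocks of $\varepsilon^*$ are independent, and each has its original law. Those entering $T_1,\dots,T_Q$ are independent of $\mathcal G_n$. By Assumption 1(a), $D_n=\sum_i|\varepsilon_i-\varepsilon_i^*|$ satisfies $|D_n|_2\lesssim1$.

Let $U_b^*=\sum_{i\in I_b}\varepsilon_i^*w_i$. Replacing $U_b$ by $U_b^*$ changes the linear terms in (A.2) by at most $D_n\,o(\sigma_\lambda)$, by (A.8). It changes the bilinear term by at most

$$D_n\bar w(\|U_1^*\|+\|U_2^*\|)+D_n^2\bar w^2.$$

By (A.7), $\bar w^2\,\mathrm E(\|U_b^*\|^2\mid\mathcal G_n)\lesssim\bar\delta s_\lambda^2$ and $\bar w^2=o(s_\lambda)$. As $\hat\lambda$ is $\mathcal G_n$-measurable, the total change at $\hat\lambda$ is $o_p(\sigma_{\hat\lambda})$.

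**Step 5: normality.** It now suffices to treat one pair with independent error blocks, along an arbitrary deterministic sequence of designs in $\mathcal E_n$ and parameters in $\mathcal L_n$. We drop the stars and write $\sigma=\sigma_\lambda$.

Given block 2, the variable $\langle U_1,\bar\beta_2+U_2\rangle/\sigma$ is a linear form in the errors, with weights $a_i=\langle w_i,\bar\beta_2+U_2\rangle/\sigma$. By (A.7) and (A.8), $\mathrm E\sum_ia_i^2\lesssim1$ and $\max_i|a_i|=o_p(1)$. Its conditional variance is

$$\sigma^{-2}\{\langle\Sigma_1\bar\beta_2,\bar\beta_2\rangle+2\langle\Sigma_1\bar\beta_2,U_2\rangle+\langle\Sigma_1U_2,U_2\rangle\}.$$

The middle term is centred, with variance at most $4\sigma^{-4}\|\Sigma_1\|\|\Sigma_2\|\langle\Sigma_1\bar\beta_2,\bar\beta_2\rangle\lesssim1/N$. The last term is a quadratic form in the errors of block 2. Its matrix $(\sigma^{-2}\langle\Sigma_1w_i,w_j\rangle)$ is positive semidefinite, with bounded trace and norm $O(1/N)$. By Lemma B.2(b), (A.8) and (A.9), the conditional variance therefore equals

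$$\sigma^{-2}\{\langle\Psi x,x\rangle+\mathrm{tr}\,\Sigma^2\}+o_p(1).$$

Apply Lemma B.2(a) conditionally on block 2, and then apply it to $\langle\bar\beta_1,U_2\rangle/\sigma$. Since $\hat s_\lambda/s_\lambda\to1$, we obtain

$$\mathrm E\,e^{\mathrm it(T_q-\mu_q)/\sigma}=\exp\Big\{-\frac{t^2}{2\sigma^2}\big(2\langle\Psi x,x\rangle+\mathrm{tr}\,\Sigma^2+\varsigma^2s_\lambda^2\big)\Big\}+o(1)\to e^{-t^2/2}.$$

The decoupled pairs are independent given $\mathcal G_n$, which completes the proof. ∎

### A.3 Proofs of Theorems 2.3 and 2.4

For $z\in\mathbb R^Q$ with mean $\bar z$, define the seminorm

$$[z]=\Big\{\sum_q\omega(\{q/Q\})\,(q/Q)^4\Big(\frac1q\sum_{j\le q}z_j-\bar z\Big)^2\Big\}^{1/2}.$$

Then $\hat{\mathbb V}_n=[(T_q)_q]$. If $z$ is standard normal, then $\bar z/[z]$ has the law of $\mathbb W$.

We use two classical facts. Translating a centred Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Weak convergence to a nondegenerate Gaussian law is uniform over convex Borel sets (Ranga Rao, 1962).

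Let $y\in\mathbb R^Q$ have nonpositive coordinates, and let $z$ be standard normal. The seminorm vanishes on constant vectors, so $[z+y]$ is independent of $\bar z$. By the first fact,

$$\mathrm P(\bar z+\bar y>\mathcal Q_{1-\alpha}[z+y])\le\mathrm P(\bar z>\mathcal Q_{1-\alpha}[z+y])\le\mathrm P(\bar z>\mathcal Q_{1-\alpha}[z])=\alpha.$$

The event on the left is convex in $z$. Take $y_q=(\mu_q-d_0)/\sigma_{\hat\lambda}$, which is nonpositive and $\mathcal G_n$-measurable. Theorem 2.2 and the second fact give

$$\mathrm P(\hat{\mathbb T}_n-d_0>\mathcal Q_{1-\alpha}\hat{\mathbb V}_n)\le\alpha+o(1)$$

along every bounded sequence of slopes. At $\beta=0$ we have $y=0$, and the limit equals $\alpha$. This proves the first two assertions of Theorem 2.3.

If $\max_{\mathcal L_n}s_\lambda\to0$, then $\sigma_{\hat\lambda}=o_p(1)$, because $l_\lambda^2\le\|\beta\|^2/(k\lambda)\lesssim s_\lambda$. For fixed $\beta$, injectivity of $C$ gives $\|W^p\beta\|\to0$ as $\lambda\downarrow0$. By (A.3) and (A.6), each $T_q$ tends to $d_0$ in probability. This proves the last assertion.

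For Theorem 2.4, combine (A.3), (A.6) and Lemma B.1 to get

$$d_0-\mu_q=O_p(\|W^p\beta\|^2+e_\lambda^2\|W^{1/2}\beta\|^2)=o_p(\sigma_\lambda).$$

The claim follows from Theorem 2.2 by continuous mapping. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

Here $N\asymp\lambda^{-1/\gamma}$. Assumption 3(b) holds because the number of eigenvalues comparable to $\lambda$ is of the same order.

Let $r\in[r_1,r_2]$ and $\beta\in\mathcal S(r)$ depend on $n$. Put $\lambda_\circ=\lambda_n(r)$, rounded to a power of two for tunings 2 and 3. Direct calculation gives, for $\lambda\le1$,

$$s_\lambda\asymp n^{-1}\lambda^{-1-1/(2\gamma)},\quad e_\lambda^2\lesssim s_\lambda\lambda^{-2r_0},\quad\|W^p\beta\|^2\lesssim\lambda^{2r},\quad\|W^{1/2}\beta\|^2\lesssim\lambda^{\min(2r,1)}.\tag{A.10}$$

In particular $\pi_ns_{\lambda_\circ}\asymp\lambda_\circ^{2r}$ and $n\lambda_\circ^{2r+1}\to\infty$. Also $e_{\lambda_\circ}^2\lesssim\lambda_\circ^{2(r_1-r_0)}$, which decays polynomially in $n$. Using Hölder's inequality in the second case, we have

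$$l_\lambda^2\lesssim\frac{\lambda^{2r-1}}n\quad(r\le1/2),\qquad l_\lambda^2\le\frac1k\sum_j\frac{\beta_j^2}{\kappa_j}\lesssim\frac{d_0^{1-1/(2r)}}n\quad(r>1/2).\tag{A.11}$$

Hence $\sigma_\lambda\lesssim\varrho_n(r,d_0)$ whenever $\lambda\gtrsim\lambda_\circ$.

*Proof of Theorem 3.2.* At $\lambda=\lambda_n(r)/a_n$, the bounds (A.10) give Assumption 3 and (2.3). Together with (A.11), they also give $s_\lambda+l_\lambda\lesssim a_n^{3/2}\varrho_n(r,d_0)$. Now apply Theorem 2.4 and the symmetry of $\mathbb W$. ∎

*Proof of Theorem 3.1.*

**Step 1: Assumption 3.** For tuning 1, take $\mathcal L_n=\{\lambda_\circ\}$. For tunings 2 and 3, take

$$\mathcal L_n=\{\lambda=2^{-j}\le\exp(-\sqrt{\log n}):e_\lambda^2\le(\log n)^{-1/2}\}.$$

The sums in $\chi_n$ are geometric up to constants, so $\chi_n\to0$. This set has $O(\log n)$ elements, and on it $N$ exceeds every power of $\log n$.

Both $e_\lambda$ and $\hat e_\lambda$ decrease in $\lambda$. On $\mathcal E_n$ their ratio tends to one uniformly on $\mathcal L_n$, and $e_\lambda^2\gtrsim(\log n)^{-1/2}$ at $\min\mathcal L_n$. Thus $\lambda_\circ\in\hat{\mathcal L}_n\subset\mathcal L_n$ on $\mathcal E_n$ for large $n$, and Assumption 3 holds.

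For all three tunings, (A.10) gives $\sum_{\mathcal L_n}e_\lambda^2\|W^{1/2}\beta\|^2/s_\lambda\to0$. By Lemma B.1, Markov's inequality and (A.6), with probability tending to one,

$$\|(\hat W_b^p-W^p)\beta\|^2\lesssim s_\lambda\qquad\text{for all }b\text{ and all }\lambda\in\mathcal L_n.\tag{A.12}$$

**Step 2: noise in the selection criterion.** Consider tunings 2 and 3. Apply (A.2) to the first two blocks, and write $S(\lambda)$ for the sum of the two linear terms. The quantity $H=H(\lambda)$ in (A.3) is nondecreasing in $\lambda$. We claim that, on $\mathcal E_n$ and for $\lambda'\le\lambda$ in $\mathcal L_n$,

$$\mathrm{var}\{S(\lambda)-S(\lambda')\mid\mathbf X\}\lesssim H(\lambda)/(k\lambda').$$

To see this, write $\langle U_1,\bar\beta_2\rangle=\langle U_1,\beta\rangle-\langle U_1,\hat W_2^{2p}\beta\rangle$. At either parameter, the second term obeys the bound by (A.7). For the first term, put $g_\lambda(t)=\{\lambda/(t+\lambda)\}^{2p}$. Then

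$$\frac{\{g_\lambda(t)-g_{\lambda'}(t)\}^2}t\le g_\lambda(t)\,\frac{1-g_{\lambda'}(t)}t\le\frac{2p}{\lambda'}\,g_\lambda(t).$$

By spectral calculus for $\hat C_1$, the conditional variance of $\langle U_1(\lambda)-U_1(\lambda'),\beta\rangle$ is at most $2pFH(\lambda)/(k\lambda')$. The other linear term is symmetric, and the claim follows.

Now apply Chebyshev's inequality at the level $\log n\,\{H(\lambda)/(k\lambda')\}^{1/2}$, which is at most $H(\lambda)/4+(\log n)^2/(k\lambda')$. A union bound over the pairs containing $\lambda_\circ$ shows that, with probability tending to one,

$$|S(\lambda)-S(\lambda_\circ)|\le\tfrac14\{H(\lambda)+H(\lambda_\circ)\}+o(s_\lambda+s_{\lambda_\circ})\qquad\text{for all }\lambda\in\mathcal L_n.\tag{A.13}$$

Next we show that, with probability tending to one,

$$|\langle U_1,U_2\rangle|\le\pi_ns_\lambda/4\qquad\text{for all }\lambda\in\mathcal L_n.\tag{A.14}$$

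For tuning 2, use $|\langle U_1,U_2\rangle|\le|\langle U_1,U_2^*\rangle|+D_n\bar w\|U_1\|$. By (A.7), both $\langle U_1,U_2^*\rangle$ and $\bar w\|U_1\|$ have conditional second moment $O(s_\lambda^2)$. Hence $\max_\lambda|\langle U_1,U_2\rangle|/s_\lambda=O_p(\sqrt{\log n})$, which gives (A.14).

For tuning 3, the same coupling shows that $\mathrm E(\langle U_1,U_2\rangle\mid\mathbf X)=o(s_\lambda)$. Given $\mathbf X$, write $\langle U_1,U_2\rangle=z^\top Bz$ with $z$ standard normal. Then

$$\|B\|_{\mathrm{HS}}\le F\{\mathrm{tr}(\Omega_1\Omega_2)\}^{1/2}\lesssim s_\lambda,\qquad\|B\|\le F(\|\Omega_1\|\|\Omega_2\|)^{1/2}\lesssim s_\lambda/\sqrt N,$$

with constants depending only on $F$ and $p$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for a universal constant $c$,

$$|z^\top Bz-\mathrm{tr}\,B|\le c(\|B\|_{\mathrm{HS}}\sqrt t+\|B\|t)$$

with probability at least $1-2e^{-t}$. Taking $t=2\log\log n$ and a union bound gives (A.14).

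**Step 3: the selected parameter.** Compare the criterion (3.1) at $\hat\lambda$ and at $\lambda_\circ$. By (A.3), (A.13) and (A.14), with probability tending to one,

$$\tfrac14H(\hat\lambda)+\{\tfrac34-o(1)\}\pi_ns_{\hat\lambda}\le\tfrac74H(\lambda_\circ)+\{\tfrac54+o(1)\}\pi_ns_{\lambda_\circ}\lesssim\lambda_\circ^{2r}.$$

The last bound uses (A.10) and (A.12). It follows that $\hat\lambda\gtrsim\lambda_\circ$. By (A.12), it also follows that $\|W^p\beta\|^2\lesssim\lambda_\circ^{2r}$ at $\hat\lambda$. Both conclusions are immediate for tuning 1.

Applying (A.12) and (A.3) to the remaining blocks gives $d_0-\mu_q\lesssim\lambda_\circ^{2r}$. By Theorem 2.2,

$$|\hat{\mathbb T}_n-d_0|+\hat{\mathbb V}_n=O_p\{\varrho_n(r,d_0)\}.\tag{A.15}$$

**Step 4: power.** Let $y=d_0-\Delta_n\ge K_n\varrho_n(r,\Delta_n)$. If $r>1/2$, then for large $n$

$$n^{-1/2}y^{(2r-1)/(4r)}\le y\,\{n\lambda_n(r)^{2r+1}\}^{-1/2}=o(y).$$

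By subadditivity of $t\mapsto t^{(2r-1)/(4r)}$, we get $\varrho_n(r,d_0)\le\varrho_n(r,\Delta_n)+o(y)=o(y)$. For $r\le1/2$ this bound is trivial. By (A.15), the test rejects with probability tending to one. ∎

### A.5 Proof of Theorem 3.3

We use the second-moment method (Ingster and Suslina, 2003), mixing over scales as in Spokoiny (1996). Write $\Delta=\Delta_n$, and let $\beta^0$ satisfy $\|\beta^0\|^2=\Delta$. Let $\mathsf L_f$ be the likelihood ratio of $\beta^0+f$ against $\beta^0$, and put $v_f=\langle Cf,f\rangle$. For small $v_f$ and $v_g$, Gaussian integration gives

$$\mathrm E_{\beta^0}\mathsf L_f\mathsf L_g=\{(1-\langle Cf,g\rangle)^2-v_fv_g\}^{-n/2}=\exp\{n\langle Cf,g\rangle+O(nv_fv_g)\}.\tag{A.16}$$

Let $f$ and $g$ be drawn independently from a prior. The average power of any test exceeds its rejection probability at $\beta^0$ by at most $(\mathrm E\,\mathsf L_f\mathsf L_g-1)^{1/2}$. Fix a small $c\in(0,1)$. For each $n$, one of two cases applies.

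**Case 1: the second term of $\varrho_n(r,\Delta)$ exceeds the first for some $r\in[r_1,r_2]$.** Then $r>1/2$. Since $n\lambda_n(r)^{2r+1}\ge1$, we also have $\Delta\ge\lambda_n(r)^{2r}$.

Let $j$ be the largest index with $4\Delta\le L^2\kappa_j^{2r}$. Then $\kappa_j\asymp\Delta^{1/(2r)}$, and $n\kappa_j\Delta\gtrsim n\lambda_n(r)^{2r+1}\to\infty$. Take

$$\beta^0=\sqrt\Delta\,\psi_j,\qquad f=c(n\kappa_j)^{-1/2}\psi_j.$$

For large $n$, $\beta^0+f$ lies in $\mathcal S(r)$, and $\|\beta^0+f\|^2-\Delta\gtrsim c\varrho_n(r,\Delta)$. By (A.16), $\mathrm E\,\mathsf L_f^2=e^{c^2}+o(1)$.

**Case 2: the first term dominates for all $r\in[r_1,r_2]$.** Take $\beta^0=\sqrt\Delta\,\psi_1$. For an integer $m\asymp\lambda_n(r)^{-1/\gamma}$, put

$$f=t\sum_{m<j\le2m}\pm\,\kappa_j^{-1/2}\psi_j,\qquad t^2=\frac{c\pi_n}{n\sqrt m},$$

with independent symmetric signs. Then $\|f\|^2\asymp c\lambda_n(r)^{2r}$ and $\sum_j\kappa_j^{-2r}\langle f,\psi_j\rangle^2\asymp c$. For small $c$, the slope $\beta^0+f$ therefore lies in $\mathcal A_n(r,K)$ with $K\asymp c$. Since $m\lesssim n^{2/3}$, we have $nv_f^2=c^2\pi_n^2m/n\to0$. For two independent draws with the same $m$,

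$$\mathrm E\,e^{n\langle Cf,g\rangle}=\cosh^m(nt^2)\le e^{c^2\pi_n^2/2}.$$

If $r_1=r_2$, this gives $\mathrm E\,\mathsf L_f\mathsf L_g\le e^{c^2/2}+o(1)$.

If $r_1<r_2$, first draw $m$ uniformly from the powers of two that equal $\lambda_n(r)^{-1/\gamma}$ for some $r\in[r_1,r_2]$. Their number is of order $\log n$. Different values of $m$ give $\langle Cf,g\rangle=0$, so

$$\mathrm E\,\mathsf L_f\mathsf L_g\le1+O\{(\log n)^{c^2/2-1}\}+o(1)\to1.$$

In both cases, a sufficiently small $c$ proves the claim. ∎

## B Auxiliary lemmas

**Lemma B.1.** *Under Assumptions 1 and 2(a), the quantity (A.4) satisfies $\mathrm E\,\delta_{b,\lambda}^2\lesssim e_\lambda^2$, uniformly in $k$ and $\lambda>0$.*

*Proof.* Put $V_i=\sqrt\lambda Z_i=W^{1/2}X_i$ and $y=\lambda N=\mathrm E\|V_0\|^2\le\mathrm{tr}\,C$. Assumption 2(a) and Minkowski's inequality give $|V_0|_4\lesssim y^{1/2}$. Moreover $\|V_i\|\le\|X_i\|$ and $|V_t-V_t'|_u\le\theta_t$.

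With $u'=u/(u-1)$, we have

$$|V_0|_{3u'}^3\lesssim y^{1+\vartheta}.$$

For $u=4$ this is the bound on $|V_0|_4$. For $u<4$, put $w=2(1+\vartheta)/3$, so that $w/4<1/(3u')$. Interpolation then gives $|V_0|_{3u'}\le|V_0|_4^w|X_0|_P^{1-w}$ for some finite $P$.

Fix $h\ge0$. Put $R_i=V_i\otimes V_{i-h}$ and

$$K_t=\mathrm E\langle R_0-\mathrm ER_0,R_t-\mathrm ER_t\rangle_{\mathrm{HS}}=\mathrm E\{\langle V_0,V_t\rangle\langle V_{-h},V_{t-h}\rangle\}-\|\mathrm ER_0\|_{\mathrm{HS}}^2.$$

We bound $K_t$ from above in three ranges.

- For $t=0$, we have $K_0\lesssim y^2\lesssim y^{1+\vartheta}$.
- For $1\le t\le h$, the variable $V_t'$ is centred and independent of the other three factors. Dropping the negative term and applying Hölder's inequality gives $K_t\le\theta_t|V_0|_{3u'}^3$.
- For $t>h$, the operator $V_t'\otimes V_{t-h}'$ has the law of $R_t$ and is independent of $R_0$. Hence $K_t\le(\theta_t+\theta_{t-h})|V_0|_{3u'}^3$.

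So every centred sum of at most $k$ consecutive $R_i$ has expected squared Hilbert–Schmidt norm $O(ky^{1+\vartheta})$, uniformly in $h$. Division by $(k\lambda)^2$ gives $O(e_\lambda^2)$.

The case $h=0$ bounds $\|E_b\|$. The same argument with $\|V_i\|^2$ in place of $R_i$ bounds $\mathrm{tr}\,E_b$. Minkowski's inequality over $h$, with weights $|c_\varepsilon(h)|$, bounds $\|\Gamma_b-\Gamma\|$. Finally, $k^{-2}\mathrm E\max_i\|Z_i\|^4\lesssim N^2/k\lesssim e_\lambda^2$. ∎

**Lemma B.2.** *Under Assumption 1(a), $F<\infty$. Moreover, the following statements hold for deterministic arrays.*

*(a) If $\sum_ia_{ni}^2=O(1)$ and $\max_i|a_{ni}|\to0$, then $S_n=\sum_ia_{ni}\varepsilon_i$ satisfies $\mathrm Ee^{\mathrm itS_n}-e^{-t^2\mathrm{var}(S_n)/2}\to0$ for every $t$.*

*(b) If $B_n\succeq0$, $\mathrm{tr}\,B_n=O(1)$ and $\|B_n\|\to0$, then $\mathrm E|\varepsilon^\top B_n\varepsilon-\mathrm E\,\varepsilon^\top B_n\varepsilon|\to0$.*

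*Proof.* We use the standard approximation by $m$-dependent sequences. Let $\mathcal F_0=\sigma(\eta_j:j\le0)$. Then $|\mathrm E(\varepsilon_t\mid\mathcal F_0)|_2\le|\varepsilon_t-\varepsilon_t'|_2$, which gives $F<\infty$.

Put $z_i=\varepsilon_i-\mathrm E(\varepsilon_i\mid\eta_i,\dots,\eta_{i-m})$. By martingale convergence, $|z_0|_2\to0$ as $m\to\infty$. Conditional expectations with respect to sets of independent innovations commute, so

$$|\mathrm{cov}(z_0,z_t)|\le2|z_0|_2\,|\varepsilon_t-\varepsilon_t'|_2.$$

Now truncate and recentre $\varepsilon_i-z_i$. For any $\epsilon>0$, this yields a bounded, centred, stationary, $m$-dependent sequence $\tilde\varepsilon$ such that the absolute autocovariances of $\varepsilon-\tilde\varepsilon$ sum to at most $\epsilon$.

Replacing $\varepsilon$ by $\tilde\varepsilon$ changes $S_n$ by $O(\sqrt\epsilon)$ in $L^2$. By the Cauchy–Schwarz inequality, it changes the quadratic form by $O(\sqrt\epsilon\,\mathrm{tr}\,B_n)$ in $L^1$. It therefore suffices to treat $\tilde\varepsilon$.

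The joint cumulants of order $j$ of $\tilde\varepsilon$ are bounded, and they vanish unless all indices lie within distance $jm$ of each other. For $j\ge3$, the $j$-th cumulant of $\sum_ia_{ni}\tilde\varepsilon_i$ is thus $O(\sum_i|a_{ni}|^j)\to0$. The method of moments, along subsequences on which the variance converges, gives (a). The same cumulant bound gives

$$\mathrm{var}(\tilde\varepsilon^\top B_n\tilde\varepsilon)\lesssim\|B_n\|_{\mathrm{HS}}^2\le\|B_n\|\,\mathrm{tr}\,B_n\to0,$$

which proves (b). ∎
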